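# A SHORT PROOF OF THE STABILITY OF METRIC REGULARITY UNDER SET-VALUED PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Adly, Cibulka and Ngai states that a metrically regular mapping with closed graph between Banach spaces stays metrically regular when a Lipschitz set-valued mapping with closed graph is added, provided that the Lipschitz constant and the diameter of the value at the reference point are small enough. We prove it by summing one geometric series, with no variational principle, error bound or fixed point theorem. The regularity constant is the same and the restrictions on the neighborhoods are weaker. Examples show that our bound on the diameter is optimal and that a factor missing from one inequality in the text of the original theorem must be restored. The same iteration gives the pointwise and global companions of the theorem and its application to a Newton-type method.

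**Key words.** metric regularity, set-valued perturbation, Lyusternik–Graves iteration, generalized equation, Newton method

**AMS subject classifications.** 49J53, 47H04, 90C30

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces and let $\Phi,G:X\rightrightarrows Y$ have closed graphs. For $y\in Y$, consider the problem

$$\text{find } x\in X \text{ such that } y\in\Phi(x)+G(x). \tag{1.1}$$

We want to bound the distance from a point to the solutions of (1.1) by its residual, knowing such a bound for $\Phi$ alone. Estimates of this kind ensure that the subproblems of Newton-type methods for inclusions can be solved.

For a single-valued Lipschitz $G$, the answer goes back to Lyusternik [11], Graves [9], and Dmitruk, Milyutin and Osmolovskii [4]. For a set-valued $G$, local metric regularity can be lost, however small the Lipschitz constant is. Adly, Cibulka and Ngai [1, Theorem 3.2] showed that a bound on one diameter prevents this.

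Their hypotheses are as follows. The mapping $\Phi$ is metrically regular with a constant $\kappa$ on $B(\bar x,a)\times B(\bar y,b)$, where $\bar y\in\Phi(\bar x)$. The mapping $G$ is Lipschitz on $B(\bar x,\delta)$ with a constant $L<1/\kappa$, and $\operatorname{diam}G(\bar x)\le\eta$. With $\tau:=\kappa/(1-\kappa L)$ and $c:=\max\{1,1/\kappa\}$, the radii $\alpha,\beta>0$ satisfy

$$2\alpha+\eta/c+\beta\tau<\min\{a,\delta/2\},\qquad \beta(\tau+\kappa)<\delta,\qquad 2(c\alpha+\eta)+\beta(1+c\tau)<b. \tag{1.2}$$

The conclusion is that $\Phi+G$ is metrically regular with the constant $\tau$ on $B(\bar x,\alpha)\times B(\bar y+\bar z,\beta)$ for every $\bar z\in G(\bar x)$. In the text of [1] available to us, the last inequality of (1.2) has $\alpha$ in place of $c\alpha$. The proof there produces $c\alpha$, and without this factor the statement is false; see Remark 3.3(ii).

The argument in [1] introduces a lower semicontinuous envelope of the residual and a new metric on $X\times Y$. It applies Ekeland's principle to find a solution, and then an error bound theorem, which needs a second slope estimate. He and Xu [10] reduced this to one application of Ekeland's principle and allowed larger diameters. Related results on sums were obtained through local sum-stability and error bounds [8, 13], and, for an approximate form of regularity, through a criterion of Ioffe's type [3].

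We prove the theorem directly from the definitions, with (1.2) replaced by the weaker requirement

$$R:=2\alpha+\tau\beta\le\min\{a,\delta\},\qquad \beta+\eta+LR\le b. \tag{1.3}$$

The point is that the localization in $Y$ can be settled at the outset. Under (1.3), every $y-z$ with $y\in B(\bar y+\bar z,\beta)$, $z\in G(u)$ and $u\in B(\bar x,R)$ lies in the ball on which $\Phi$ is regular. Successive approximations therefore work for as long as they stay in $B(\bar x,R)$. We start them once at $\bar x$ and once at the point under consideration.

The iteration is classical. Lemma 3.1 is a local coincidence principle in the line of Nadler [12], Arutyunov [2], and Dontchev and Frankowska [5, 6]; we claim no novelty for it and prove it in full. The use of a solution near $\bar x$ to dispose of large residuals is also standard (see [7] and Case 1 in the proof in [1]). Our contribution is the observation that these two devices alone give the whole theorem, with the radii (1.3).

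Section 2 fixes the notation, and Section 3 contains the proof. Sections 4 and 5 apply the same lemma to Newton's method and to global regularity.

## 2. Mathematical background

Throughout, $X$ and $Y$ are real Banach spaces. The open and closed balls with center $x$ and radius $r$ are $B(x,r)$ and $B[x,r]$. We write $d(x,K)$ for the distance from $x$ to a set $K$, with $d(x,\emptyset):=+\infty$. For $T:X\rightrightarrows Y$, the graph is $\operatorname{gph}T$, and $T^{-1}(y):=\{x: y\in T(x)\}$.

We call $T$ *metrically regular with a constant $\kappa>0$ on $W\subset X\times Y$* if

$$d(x,T^{-1}(y))\le\kappa\,d(y,T(x))\quad\text{for all }(x,y)\in W.$$

It is *metrically regular at* $(\bar x,\bar y)\in\operatorname{gph}T$ if this holds for some $\kappa$ and some neighborhood $W$ of that point. We call $T$ *Lipschitz on $U\subset X$ with a constant $L$* if

$$d(z,T(u'))\le L\|u-u'\|\quad\text{for all }u,u'\in U\text{ and }z\in T(u).$$

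For mappings with nonempty values, this is the Lipschitz condition in the Pompeiu–Hausdorff distance. Sums of sets are Minkowski sums, so that

$$d(y,(\Phi+G)(x))=\inf_{z\in G(x)}d(y-z,\Phi(x)).$$

## 3. Stability of local metric regularity

In this section, $\Phi,G:X\rightrightarrows Y$ have closed graphs, $\kappa,L>0$ satisfy $\kappa L<1$, and $\tau:=\kappa/(1-\kappa L)$.

**Lemma 3.1.** *Let $y\in Y$, $(u_0,z_0)\in\operatorname{gph}G$ and $r>d(y-z_0,\Phi(u_0))$. Assume that*

$$d(u,\Phi^{-1}(y-z))\le\kappa\,d(y-z,\Phi(u))\qquad\text{and}\qquad d(z,G(u'))\le L\|u-u'\| \tag{3.1}$$

*whenever $u,u'\in B(u_0,\tau r)$, $z\in G(u)\cap B(z_0,L\tau r)$ and $d(y-z,\Phi(u))<r$. Then (1.1) has a solution in $B(u_0,\tau r)$.*

*Proof.* Put $r_n:=(\kappa L)^n r$, so that $\sum_{n\ge0}\kappa r_n=\tau r$. We construct $(u_n,z_n)\in\operatorname{gph}G$ with

$$y-z_n\in\Phi(u_{n+1}),\qquad\|u_{n+1}-u_n\|<\kappa r_n,\qquad\|z_{n+1}-z_n\|<L\kappa r_n=r_{n+1}. \tag{3.2}$$

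Suppose that the pairs up to index $n$ have been found. Summing the steps gives $u_n\in B(u_0,\tau r)$ and $z_n\in B(z_0,L\tau r)$. Also $d(y-z_n,\Phi(u_n))<r_n$, by assumption if $n=0$ and by (3.2) at index $n-1$ otherwise. The first inequality in (3.1) now provides $u_{n+1}$, which again lies in $B(u_0,\tau r)$. The second provides $z_{n+1}$.

By (3.2), the pairs $(u_n,z_n)$ converge to some $(u,z)$ with $\|u-u_0\|<\tau r$. Since both graphs are closed, $z\in G(u)$ and $y-z\in\Phi(u)$. $\square$

**Theorem 3.2.** *Let $\bar y\in\Phi(\bar x)$ and $\bar z\in G(\bar x)$. Suppose that $\Phi$ is metrically regular with the constant $\kappa$ on $B(\bar x,a)\times B(\bar y,b)$, that $G$ is Lipschitz on $B(\bar x,\delta)$ with the constant $L$, and that $\operatorname{diam}G(\bar x)\le\eta$. If $\alpha,\beta>0$ satisfy (1.3), then $\Phi+G$ is metrically regular with the constant $\tau$ on $B(\bar x,\alpha)\times B(\bar y+\bar z,\beta)$.*

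*Proof.* Fix $x\in B(\bar x,\alpha)$ and $y\in B(\bar y+\bar z,\beta)$, and put $S:=(\Phi+G)^{-1}(y)$. For $u\in B(\bar x,R)$ and $z\in G(u)$, we have

$$\|y-z-\bar y\|\le\|y-\bar y-\bar z\|+d(z,G(\bar x))+\operatorname{diam}G(\bar x)<\beta+LR+\eta\le b.$$

Hence (3.1) holds for all $u,u'\in B(\bar x,R)$ and all $z\in G(u)$. As $d(y-\bar z,\Phi(\bar x))<\beta$, Lemma 3.1 with $(u_0,z_0):=(\bar x,\bar z)$ and $r:=\beta$ gives a point of $S$ in $B(\bar x,\tau\beta)$. Thus

$$d(x,S)<\alpha+\tau\beta.$$

If the desired estimate fails, choose $r$ with $\tau\,d(y,(\Phi+G)(x))<\tau r<d(x,S)$, and then $z\in G(x)$ with $d(y-z,\Phi(x))<r$. Since $\tau r<\alpha+\tau\beta$, we have $B(x,\tau r)\subset B(\bar x,R)$. Lemma 3.1 with $(u_0,z_0):=(x,z)$ gives $d(x,S)<\tau r$, a contradiction. $\square$

**Remark 3.3.** (i) Condition (1.2) implies (1.3), so Theorem 3.2 contains [1, Theorem 3.2]. For the first inequality of (1.3) this is clear. For the second, $L<1/\kappa\le c$ gives

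$$\beta+\eta+LR=2L\alpha+\eta+\beta(1+L\tau)<2(c\alpha+\eta)+\beta(1+c\tau).$$

If $L\le1$, the same estimate holds with $\alpha$ in place of $c\alpha$.

(ii) In general, $c\alpha$ cannot be replaced by $\alpha$ in (1.2). Take $X=Y=\mathbb R$, $\bar x=\bar y=\bar z=0$, and

$$\operatorname{gph}\Phi:=(\mathbb R\times[-3,3])\cup\{(1/2,-4)\},\qquad G(x):=8x.$$

Since $\Phi^{-1}(v)=\mathbb R$ for $|v|<3$, we may take $a=\delta=10$, $b=3$, $\kappa=1/16$ and $L=8$. Then $\tau=1/8$ and $c=16$. The values $\alpha=1$ and $\beta=\eta=1/10$ satisfy the first two inequalities of (1.2), and $2(\alpha+\eta)+\beta(1+c\tau)=5/2<b$. However, for $0<y<\beta$,

$$d\big(1/2,(\Phi+G)^{-1}(y)\big)=\frac{1-y}{8}>\frac y8=\tau\,d\big(y,(\Phi+G)(1/2)\big).$$

The factor $c$ is the one that results from adding the estimates (3.10) and (3.11) of [1], so we regard its omission as a misprint.

(iii) Whenever $\operatorname{diam}G(\bar x)<b$, condition (1.3) holds with $\eta:=\operatorname{diam}G(\bar x)$ and all small $\alpha,\beta$. This threshold is optimal. On $\mathbb R$, let

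$$\Phi(x):=\{v:|x|\le|v|\le1\},\qquad G(x):=\{0,1\},\qquad \bar x=\bar y=\bar z=0.$$

For $|v|<1$ and $w\in\Phi(x)$, we have $d(x,\Phi^{-1}(v))=\max\{|x|-|v|,0\}\le|w-v|$. So we may take $\kappa=b=1=\operatorname{diam}G(0)$ and any $L\in(0,1)$. For $0<t<x<1$, we have $0\in(\Phi+G)(x)$ and $(\Phi+G)^{-1}(-t)=[-t,t]$. The residual of $x$ for the right-hand side $-t$ is at most $t$, while its distance to the solutions is $x-t$. Letting $t\downarrow0$ shows that $\Phi+G$ is not metrically regular at $(0,0)$.

(iv) The norms enter only through the triangle inequality and translation invariance in $Y$. The proof therefore applies when $X$ is a complete metric space and $Y$ is a complete linear metric space with a shift-invariant metric. As in [10], one may also assume that $\operatorname{gph}(\Phi+G)$ is closed instead of the two separate graphs, since $y-z_n+z_{n+1}\in(\Phi+G)(u_{n+1})$ in (3.2).

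An estimate at $\bar x$ alone needs no bound on the diameter, and the Aubin property of $G$ suffices.

**Theorem 3.4.** *Let $\bar y\in\Phi(\bar x)$ and $\bar z\in G(\bar x)$. Suppose that $\Phi$ is metrically regular with the constant $\kappa$ on $B(\bar x,a)\times B(\bar y,b)$, and that*

$$d(z,G(u'))\le L\|u-u'\|\quad\text{for all }u,u'\in B(\bar x,\delta)\text{ and }z\in G(u)\cap B(\bar z,\delta).$$

*If $\beta>0$ satisfies $\tau\beta\le\min\{a,\delta\}$, $L\tau\beta\le\delta$ and $\beta(1+L\tau)\le b$, then*

$$d(\bar x,(\Phi+G)^{-1}(y))\le\tau\,d(y,\Phi(\bar x)+\bar z)\quad\text{for all }y\in B(\bar y+\bar z,\beta).$$

*Proof.* Fix such a $y$. Then $d(y-\bar z,\Phi(\bar x))<\beta$; take any $r$ strictly between these two numbers. Every $z\in B(\bar z,L\tau r)$ satisfies $\|z-\bar z\|<\delta$ and $\|y-z-\bar y\|<\beta+L\tau\beta\le b$. So Lemma 3.1 applies with $(u_0,z_0):=(\bar x,\bar z)$. Let $r\downarrow d(y-\bar z,\Phi(\bar x))$. $\square$

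Since $L<c$, this contains [1, Theorem 3.4].

## 4. Application to Newton's method

Let $f:X\to Y$ be continuous, let $F:X\rightrightarrows Y$ have closed graph, and let $0\in f(\bar x)+F(\bar x)$. Given approximations $A_k:X\times X\rightrightarrows Y$ of $f$, the scheme studied in [1] is

$$0\in A_k(x_{k+1},x_k)+F(x_{k+1}),\qquad k=0,1,2,\dots \tag{4.1}$$

The next statement is [1, Theorem 4.1] with an explicit set of starting points. Its condition on $\sup_k\mu_k$ is the one used in the proof in [1], although our copy of the statement has $\varepsilon_k$ in that place.

**Theorem 4.1.** *Suppose that $f+F$ is metrically regular with a constant $\kappa$ on $B(\bar x,a)\times B(0,b)$. Let $\mu_k,\varepsilon_k>0$ satisfy $\kappa\mu_k<1$ and $s:=\sup_k\tau_k\varepsilon_k<1$, where $\tau_k:=\kappa/(1-\kappa\mu_k)$. Assume that each $A_k$ has closed graph and that, for every $u\in B(\bar x,a)$,*

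(i) *$A_k(\cdot,u)-f$ is Lipschitz on $B(\bar x,a)$ with the constant $\mu_k$;*

(ii) *$d(f(\bar x),A_k(\bar x,u))\le\varepsilon_k\|u-\bar x\|$.*

*Fix $\theta\in(1,1/s)$ and put $\rho:=\min\{a,\kappa b\}$. Then, for every $x_0\in B(\bar x,\rho)$, there is a sequence satisfying (4.1) and*

$$\|x_{k+1}-\bar x\|\le\theta\tau_kd_k\le\theta s\|x_k-\bar x\|,\qquad\text{where }d_k:=d(f(\bar x),A_k(\bar x,x_k)). \tag{4.2}$$

*It converges to $\bar x$ at least linearly. The convergence is super-linear if, in addition, $\sup_k\mu_k<1/\kappa$ and $d_k=o(\|x_k-\bar x\|)$.*

*Proof.* Let $x_k\in B(\bar x,\rho)$. The second inequality in (4.2) follows from (ii). If $d_k=0$, then $f(\bar x)$ belongs to the closed set $A_k(\bar x,x_k)$, and we take $x_{k+1}:=\bar x$.

Otherwise, put $\Phi:=f+F$, $G:=A_k(\cdot,x_k)-f$ and $r:=\theta d_k$. Both mappings have closed graphs, and $\tau_kr<\rho\le a$. Choose $z_0\in G(\bar x)$ with $\|z_0\|<r$. Then $d(-z_0,\Phi(\bar x))<r$, and each $z\in B(z_0,\mu_k\tau_kr)$ satisfies

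$$\|z\|<(1+\mu_k\tau_k)r=\tau_kr/\kappa<b.$$

Lemma 3.1, with $y:=0$, $u_0:=\bar x$ and $L:=\mu_k$, gives $x_{k+1}\in B(\bar x,\tau_kr)\subset B(\bar x,\rho)$ satisfying (4.1). This proves (4.2) by induction. The last assertion follows because $(\tau_k)$ is bounded when $\sup_k\mu_k<1/\kappa$. $\square$

## 5. Global regularity

As in [1], for $T:X\rightrightarrows Y$ put

$$V(T,x_0,\rho,s):=\{(x,y):x\in B[x_0,\rho],\ d(y,T(x))<s\}.$$

The following form of [1, Theorem 6.2] does not require the graph of the sum to be closed.

**Theorem 5.1.** *Let $\Phi,G:X\rightrightarrows Y$ have closed graphs. Suppose that $\Phi$ is metrically regular with a constant $\kappa$ on $V(\Phi,x_0,\rho,s)$, and that $G$ is Lipschitz on $B[x_0,\rho]$ with a constant $L\in(0,1/\kappa)$. Put $\tau:=\kappa/(1-\kappa L)$. Then, for every $\rho'\in(0,\rho)$, the mapping $\Phi+G$ is metrically regular with the constant $\tau$ on $V(\Phi+G,x_0,\rho',s')$, where $s':=\min\{s,(\rho-\rho')/\tau\}$.*

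*Proof.* Let $(x,y)$ belong to the latter set, and let $d(y,(\Phi+G)(x))<r<s'$. Choose $z_0\in G(x)$ with $d(y-z_0,\Phi(x))<r$. Since $B(x,\tau r)\subset B[x_0,\rho]$ and $r<s$, Lemma 3.1 applies with $u_0:=x$. Let $r\downarrow d(y,(\Phi+G)(x))$. $\square$

## 6. Concluding remarks

The local, pointwise and global perturbation theorems all come from the iteration (3.2). They differ in the reason why the iterates stay where (3.1) is available. In the local theorem, the diameter of $G(\bar x)$ serves only this purpose and is used in a single inequality. The threshold $\operatorname{diam}G(\bar x)<b$ is optimal, but we have not determined the largest admissible radii $\alpha$ and $\beta$.
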